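# The exact minimax constant for robust randomised optimisation of Hölder functions on cubes of dimension at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $[0,1]^d$ is evaluated with noise at $n$ uniformly random points. We must select a point at which it stays large under every perturbation of Euclidean length at most $\varepsilon$. We determine the asymptotic minimax regret of this problem, including the logarithm and the leading constant. The result holds for $d\ge2$, fixed $\varepsilon\in(0,1/2]$, Hölder exponent $\alpha\le1$ and sub-Gaussian noise, with all parameters known. The constant does not depend on $\varepsilon$, and robust optimisation needs asymptotically exactly twice as many evaluations as ordinary optimisation. The optimal method adapts its test thresholds to the overlaps between competing balls. For $\varepsilon\le1/5$, the nearest neighbour rule of Reeve and Kabán, with $k$ of the order they prescribe, needs at least $d$ times as many evaluations as this method in the worst case.

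## 1. Introduction

Random search evaluates many configurations in parallel and then recommends one. If the recommendation may be perturbed before it is used, it should be judged by the worst function value in a ball around it. Reeve and Kabán [15] studied this problem on geodesic metric spaces under a smoothness condition with exponent $\lambda$. They proved that a max–min rule based on $k$-nearest neighbour regression has regret $O((\log n/n)^{\lambda/(2\lambda+1)})$, and gave a lower bound on the unit interval without the logarithm.

Their rates are the same with and without the adversary. This leaves open whether robustness has any statistical cost, and whether a better rule could save evaluations. We answer both questions for a basic instance of their model, namely Hölder functions on a cube with a uniform design.

The cost has a simple source. To find one peak among $K$ sites with unit noise, a signal of size $\sqrt{2\log K}$ is needed. Now arrange the sites in $\sqrt K$ rows of length $\sqrt K$, and spoil every row but one with a single dip. The best disguised dip must be told apart from the worst fluctuation in the unspoilt row. Each deviation has size $\sqrt{\log K}$, so the signal must be $2\sqrt{\log K}$, which takes twice the data. We show that Euclidean balls of a fixed radius can realise this arrangement, and that no arrangement is harder.

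**Contributions:** The following results concern $\alpha$-Hölder functions, $0<\alpha\le1$, with a uniform design on $[0,1]^d$, $d\ge2$. The sequence $\psi_n$ is given explicitly in (2.1).

- For fixed $\varepsilon\in(0,1/2]$, every method has worst-case robust regret at least $(1-o(1))\psi_n$ with probability tending to one (Theorem 6.1). In particular, the logarithm in [15, Theorem 5.1] cannot be removed.
- A method which knows the smoothness and noise parameters attains $(1+o(1))\psi_n$, in expectation and with high probability (Theorem 5.1). Without the adversary, the minimax expected regret is $(1+o(1))\psi_{2n}$.
- For fixed $\varepsilon\in(0,1/5]$ and $k$ of the prescribed order, the rule of [15] has worst-case regret at least $(1-o(1))\psi_{n/d}$ (Theorem 6.2).

**Related work:** Robust optimisation from noisy evaluations was studied for kernel classes by Bogunovic et al. [2], and subsequently by Cai and Scarlett [4] and Ma et al. [12]. Max–min selection among finitely many arms is treated in [8,18]. These works use adaptive sampling and do not identify minimax constants. For ordinary optimisation of Hölder functions, Wang et al. [17] obtained the rate up to logarithms, and Paquier et al. [14] include the logarithm but not the constant.

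Exact constants for supremum norm estimation go back to Korostelev [10] and Donoho [7]; see [1] for random designs and [11] for testing. Our local kernel comes from that literature. The result for $\varepsilon=0$ is a routine application of those techniques, included as a baseline. Thresholds formed from the sum of two Gaussian extremes are familiar from exact variable selection [3].

The upper bound borrows three further ideas: random nets [9], the sampling argument of Clarkson and Shor [5], and Nash's fixed point map [13]. Lemma 5.2 is a relative of the entropy splitting of Csiszár et al. [6]. The new elements are the geometric lower bound and the use of these tools to calibrate tests on overlapping balls.

**Outline:** Section 2 gives the model and the main theorem, and Section 3 introduces local tests. Sections 4 and 5 contain the upper bounds for ordinary and robust optimisation. Section 6 contains the lower bounds.

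## 2. A statistical model for robust optimisation on the cube

Let $\mathcal X=[0,1]^d$ with the Euclidean distance $\rho(x,z)=|x-z|$. Open and closed balls in $\mathcal X$ are written $B_s(x)$ and $\overline B_s(x)$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$, where $X$ is uniform on $\mathcal X$ and $f(x)=\mathbb E[Y\mid X=x]$. For $\varepsilon\ge0$ put
$$f^\varepsilon(x)=\min_{z\in\overline B_\varepsilon(x)}f(z),\qquad R^\varepsilon_f(x)=\sup_{\mathcal X}f^\varepsilon-f^\varepsilon(x).$$
Fix $\sigma,L>0$ and $\alpha\in(0,1]$.

**Assumption 2.1 (Sub-Gaussian noise).** For all real $s$ we have $\mathbb E[e^{s(Y-f(X))}\mid X]\le e^{\sigma^2s^2/2}$.

**Assumption 2.2 (Hölder smoothness).** The function $f$ takes values in $[0,1]$, and $|f(x)-f(z)|\le L|x-z|^\alpha$ for all $x,z\in\mathcal X$.

Let $\mathcal P$ be the class of these distributions. By [15, Propositions 2.1 and 2.2], they satisfy all the assumptions of that paper with $\lambda=\alpha/d$. Define
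$$\mathcal M_n(\varepsilon)=\inf_{\hat x}\sup_{P\in\mathcal P}\mathbb E\,R_f^\varepsilon(\hat x).$$
The method $\hat x$ may be randomised and may depend on $d,\alpha,L,\sigma,\varepsilon$. With $V_d$ the volume of the unit ball in $\mathbb R^d$, set
$$\psi_n=L^{\frac d{2\alpha+d}}\left(\frac{2^d(d+\alpha)}{\alpha^2V_d}\cdot\frac{\sigma^2\log n}{n}\right)^{\frac\alpha{2\alpha+d}}.\tag{2.1}$$

**Theorem 2.1.** *Let $d\ge2$ and fix $\varepsilon\in(0,1/2]$. As $n\to\infty$,*
$$\mathcal M_n(\varepsilon)\sim\psi_n,\qquad \mathcal M_n(0)\sim\psi_{2n}.$$
*In particular, $\mathcal M_{2n}(\varepsilon)/\mathcal M_n(0)\to1$.*

This follows from Theorems 4.1, 5.1 and 6.1, which share the following notation. Given a constant $\gamma>0$, let
$$\Delta=\gamma^{\frac{\alpha}{2\alpha+d}}\psi_n,\qquad h=(\Delta/L)^{1/\alpha},\qquad \ell=\log(1/h).$$
Thus $\Delta\sim\psi_{n/\gamma}$ and $\ell\sim(\log n)/(2\alpha+d)$. Let $\phi(u)=(1-|u|^\alpha)_+$. Integration in polar coordinates gives
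$$\Phi:=\int_{[0,\infty)^d}\phi^2=\frac{2^{1-d}\alpha^2V_d}{(d+\alpha)(d+2\alpha)},\qquad\text{so}\qquad \frac{n\Delta^2h^d\Phi}{\sigma^2}=(2\gamma+o(1))\ell.\tag{2.2}$$

Throughout, $n$ is sufficiently large. Asymptotic notation is uniform over $\mathcal P$ and over points of $\mathcal X$, but may depend on the fixed parameters. The notation $\widetilde O$ hides a fixed power of $\ell$.

## 3. Local tests

Let $m=\lceil\ell/h\rceil$ and $G=\{0,1/m,\dots,1\}^d$. For $x\in G$ put
$$A_x=G\cap\overline B_\varepsilon(x),\qquad F(x)=\min_{z\in A_x}f(z).$$
Discretisation has a negligible effect:
$$0\le F(x)-f^\varepsilon(x)=o(\Delta),\qquad \max_Gf^\varepsilon=\sup_{\mathcal X}f^\varepsilon-o(\Delta).\tag{3.1}$$
For the first claim, round each coordinate of a point of $\overline B_\varepsilon(x)$ towards $x$. For the second, it suffices that $f^\varepsilon$ is $\alpha$-Hölder with constant $L$. This holds because, for $z\in\overline B_\varepsilon(x')$, the projection of $z+x-x'$ onto $\mathcal X$ lies in $\overline B_\varepsilon(x)$ and is within $|x-x'|$ of $z$.

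Call coordinate $i$ of $z\in G$ *free* if $h\le z_i\le1-h$, and let $j(z)$ be the number of free coordinates. There are $\widetilde O(h^{-j})$ grid points with $j(z)=j$. Define
$$T_z=\{u:\ |u|\le1,\quad u_i\ge0\text{ if }z_i<h,\quad u_i\le0\text{ if }z_i>1-h\}.$$
Then $z+hT_z\subset\mathcal X$ and $\int_{T_z}\phi^2=2^{j(z)}\Phi$.

A *test* is a triple $t=(z,\Omega,r)$ consisting of a location, a window and a rank. The *plain test* at $z$ is $(z,T_z,j(z))$. When $\varepsilon>0$, we assign a test $t(x,z)$ to each $x\in G$ and $z\in A_x$ as follows. Fix a $1/\ell$-net $\Theta$ of the unit sphere with $|\Theta|=\widetilde O(1)$.

- If $|x-z|\le\varepsilon-h$, use the plain test at $z$.
- Otherwise, choose $\theta\in\Theta$ nearest to $(x-z)/|x-z|$ and use the window $\Omega=\{u\in T_z:\langle u,\theta\rangle\ge2/\ell\}$. Call $z$ a *rim point* of $x$ if $|x_i-z_i|\ge1/\ell$ for some free coordinate $i$. The rank is $j(z)-1$ for a rim point, and $j(z)$ otherwise.

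Write $r(x,z)$ for the rank of $t(x,z)$. Only $\widetilde O(1)$ distinct tests occur at each location.

**Lemma 3.1.** *The test $t(x,z)=(z,\Omega,r)$ satisfies $z+h\Omega\subset\overline B_\varepsilon(x)$ and $\int_\Omega\phi^2\ge2^r\Phi-O(1/\ell)$.*

The proof is in Appendix A. For a test $t=(z,\Omega,r)$ and a level $v\in\mathbb R$, put $g_{ti}=(\phi\mathbf 1_\Omega)((X_i-z)/h)$ and $E_t=\sum_ig_{ti}^2$, and define
$$Z_t(v)=\frac{\sum_ig_{ti}(v-Y_i)}{\sigma\sqrt{E_t}},\qquad \xi_t=\frac{\sum_ig_{ti}(f(X_i)-Y_i)}{\sigma\sqrt{E_t}},\qquad s_t=\frac{\Delta\sqrt{E_t}}\sigma.$$
If some $E_t$ vanishes, our methods return an arbitrary point.

Call the design *regular* if $|E_t/\mathbb EE_t-1|\le1/\ell$ for every test. Since $nh^d$ grows polynomially in $n$, the Chernoff bound shows that this has probability $1-O(1/n)$. For a regular design, (2.2) and Lemma 3.1 give
$$s_t^2\ge(2^{r+1}\gamma-o(1))\ell.\tag{3.2}$$
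We shall combine this with the inequality $2^{r+1}\ge\max\{4r,2\}$ for integers $r\ge0$.

Given the design, $\xi_t$ depends only on the responses in $B_h(z)$, and each of its tails beyond $y\ge0$ has probability at most $e^{-y^2/2}$. Hence there is a constant $C_0$ such that, with probability $1-O(1/n)$,
$$\text{the design is regular and }\max_t|\xi_t|\le C_0\sqrt\ell.\tag{3.3}$$

**Lemma 3.2.** *Let $t=t(x,z)$.*

1. *If $f^\varepsilon(x)\ge v+C\Delta$ with $C\ge0$, then $Z_t(v)\le\xi_t-Cs_t$.*
2. *If $f(z)\le v-C\Delta$ with $C\ge1$, then $Z_t(v)\ge\xi_t+Cs_t$.*

*Proof.* Suppose $g_{ti}>0$. In the first case, Lemma 3.1 gives $v-f(X_i)\le-C\Delta\le-C\Delta g_{ti}$. In the second, $v-f(X_i)\ge C\Delta-L|X_i-z|^\alpha\ge C\Delta g_{ti}$. Multiply by $g_{ti}$ and sum. ∎

## 4. Optimisation without an adversary

**Theorem 4.1.** *For every $\gamma>1/2$ we have $\mathcal M_n(0)\le(1+o(1))\Delta$.*

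*Proof.* Use only plain tests, indexed by their locations. Put $\eta=(2\gamma-1)/5$ and $\tau_z=\sqrt{2(j(z)+\eta)\ell}$. For a regular design, (3.2) gives $s_z^2\ge2(j(z)+2\eta)\ell$, so $s_z-\tau_z\to\infty$.

Let $w_{zi}=g_{zi}/\sum_{i'}g_{zi'}$ and $\bar f_z=\sum_iw_{zi}f(X_i)$. Let $\varsigma_z=\sigma\sqrt{E_z}/\sum_ig_{zi}$, which is at most $\Delta/s_z$. Choose $\hat z\in G$ to maximise
$$\sum_iw_{zi}Y_i-\varsigma_z\tau_z=\bar f_z-\varsigma_z(\xi_z+\tau_z),$$
and return $X_i$ with probability $w_{\hat zi}$. Given the data, the expected function value at the output is $\bar f_{\hat z}$.

Whenever $g_{zi}>0$ we have $f(X_i)\ge f(z)-\Delta+\Delta g_{zi}$. Therefore $\bar f_z\ge f(z)-\Delta+\varsigma_zs_z$. If $z^*$ maximises $f$ on $G$, it follows that
$$\bar f_{\hat z}\ge f(z^*)-\Delta+\varsigma_{z^*}(s_{z^*}-\tau_{z^*}-\xi_{z^*})+\varsigma_{\hat z}(\tau_{\hat z}+\xi_{\hat z}).$$
The first bracket is non-negative with probability $1-o(1)$. So is the second, since $\sum_ze^{-\tau_z^2/2}=\widetilde O(h^\eta)$. On the event (3.3), each of the last two terms is at least $-O(\Delta)$. Outside that event the regret is at most one. Taking expectations and using (3.1) completes the proof. ∎

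## 5. Robust optimisation with balanced thresholds

**Theorem 5.1.** *Fix $\varepsilon\in(0,1/2]$ and $\gamma>1$. There are a method $\hat x$ and a constant $c>0$ such that, uniformly over $\mathcal P$, the bound $R_f^\varepsilon(\hat x)\le(1+o(1))\Delta$ holds with probability at least $1-n^{-c}$. The same bound holds for the expected regret.*

A good ball must pass many tests, while many bad balls must each fail at least one. We reconcile these requirements by being lenient at locations which are shared by many plausible balls and strict at locations which are not. The next two lemmas provide a suitable measure of sharing.

**Lemma 5.1.** *Let $S\subset G$ and $0\le r\le d$. Consider the points $z$ which belong to $A_x$ for exactly one $x\in S$ and satisfy $r(x,z)=r$ for that $x$. Their number is $\widetilde O(h^{-r})$, uniformly in $S$.*

*Proof.* There are $\widetilde O(h^{-r})$ points with $j(z)=r$. Every other point in question has $j(z)=r+1$ and is a rim point by virtue of some free coordinate $i$. Fix $i$. These points lie on $\widetilde O(h^{-r})$ grid lines parallel to the $i$th axis, so it suffices to bound their number on one line by $\widetilde O(1)$.

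Consider the centres $x\in S$ which own such a point on the line. For each of them, $A_x$ meets the line in an interval of at least $m/\ell$ grid points. No point lies in three of these intervals, since one interval would then be covered by the other two. There are therefore at most $4\ell$ such centres.

Fix one of them. On its rim points, $(z_i-x_i)^2$ ranges over an interval of length at most $2\varepsilon h\le h$. As $|z_i-x_i|\ge1/\ell$, the quantity $|z_i-x_i|$ ranges over an interval of length at most $h\ell/2$. This allows $O(\ell^2)$ grid points. ∎

**Lemma 5.2.** *For each non-empty $S\subset G$ and each rank $r$, there is a probability distribution $\nu$ on $S$ such that the weights*
$$q_z=\nu\{x:z\in A_x\}+1/|G|$$
*satisfy, uniformly in $S$ and $x\in S$,*
$$\sum_{z\in A_x:\ r(x,z)=r}\frac1{q_z}=\widetilde O(h^{-r}).\tag{5.1}$$

*Proof.* Let $H_x(\nu)$ denote the left side of (5.1). Put $\bar H=\sum_x\nu_xH_x$ and $e_x=(H_x-\bar H)_+$. By Brouwer's theorem, the continuous map
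$$\nu_x\mapsto\frac{\nu_x+e_x}{1+\sum_ye_y}$$
has a fixed point. There, $e_x=\nu_x\sum_ye_y$ for all $x$. Some $x$ in the support of $\nu$ has $e_x=0$, so every $e_x$ vanishes. It remains to bound $\bar H$.

Write $p_z=\nu\{x:z\in A_x\}$ and $p'_z=\nu\{x:z\in A_x,\ r(x,z)=r\}$, so that $\bar H=\sum_zp'_z/q_z$. Draw a Poisson process on $S$ with intensity $u\nu$. With probability $up'_ze^{-up_z}$, exactly one of its points covers $z$, and does so with rank $r$. Applying Lemma 5.1 to the sampled centres gives
$$\sum_zup'_ze^{-up_z}\le Q\quad\text{for all }u>0,$$
where $Q=\widetilde O(h^{-r})$. Multiply by $e^{-u/|G|}/u$ and integrate over $u\ge1$. This yields
$$\sum_z\frac{p'_ze^{-q_z}}{q_z}\le Q(1+\log|G|).$$
Since $q_z\le2$, we obtain $\bar H\le e^2Q(1+\log|G|)$. ∎

We now describe the method. Set
$$\eta=(\gamma-1)/5,\qquad \tau_r=\sqrt{2(r+\eta)\ell},\qquad \bar s_r=2\sqrt{(r+2\eta)\ell}.$$
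For a regular design, (3.2) shows that every test of rank $r$ has $s_t\ge\bar s_r$.

Let $\Lambda=\widetilde O(1)$ be the largest number of grid points in a closed ball of radius $2h$. Draw $\lceil\ell^2\rceil$ independent subsets $N_a\subset G$, each containing every grid point independently with probability $1/(2\Lambda)$. Call $z$ *remote* from $N_a$ if $\rho(z,N_a)>2h$. This has probability at least $1/2$. Hence, with probability $1-O(1/n)$,
$$\text{every grid point is remote from some }N_a.\tag{5.2}$$

For each level $v\in(\Delta/\ell)\mathbb Z\cap[-1,1]$, carry out three steps.

1. **Screen.** For each $a$, let $S_a$ consist of the $x\in G$ with $Z_{t(x,z)}(v)\le\tau_{r(x,z)}$ for all $z\in A_x\cap N_a$.
2. **Balance.** For each non-empty $S_a$ and each rank $r$, take weights $q^{a,r}$ from Lemma 5.2, by a rule depending only on $S_a$ and $r$.
3. **Verify.** Accept $x$ at level $v$ if, for every $a$, we have $x\in S_a$ and every $z\in A_x$ remote from $N_a$ satisfies
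$$Z_{t(x,z)}(v)\le\bar s_r-\sqrt{2\log\frac1{h^\eta q_z^{a,r}}},\qquad r=r(x,z).\tag{5.3}$$

Return a point accepted at the highest level at which any point is accepted. If there is none, return an arbitrary point.

**Lemma 5.3.** *Fix a regular design and a level $v$.*

1. *A fixed $x\in G$ with $f^\varepsilon(x)\ge v$ is accepted with probability $1-\widetilde O(h^\eta)$.*
2. *With probability $1-\widetilde O(h^\eta)$, no $x$ with $F(x)\le v-\Delta$ is accepted.*

*Proof.* There are $\widetilde O(1)$ indices $a$, so we may bound the errors for each separately. Let $\mathcal F_a$ be generated by $N_a$ and the responses within distance $h$ of $N_a$. The set $S_a$ and the weights $q^{a,r}$ are $\mathcal F_a$-measurable. A test at a location remote from $N_a$ uses none of these responses. Its noise therefore obeys the same tail bounds conditionally on $\mathcal F_a$.

(1) Lemma 3.2 gives $Z_{t(x,z)}(v)\le\xi_{t(x,z)}$ for all $z\in A_x$. By Lemma 5.1 with $S=\{x\}$, the point $x$ has $\widetilde O(h^{-r})$ tests of rank $r$. Each exceeds $\tau_r$ with probability at most $h^{r+\eta}$. Thus $x\in S_a$ with probability $1-\widetilde O(h^\eta)$.

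Condition on $\mathcal F_a$ and suppose that $x\in S_a$. For a remote $z\in A_x$ of rank $r$, put
$$b=\log\frac1{h^\eta q_z^{a,r}},\qquad b'=(r+2\eta)\ell-b.$$
We have $b>0$ because $q_z^{a,r}\le2$, and $b'>0$ by (5.1). Since $\sqrt{2b}+\sqrt{2b'}\le2\sqrt{b+b'}=\bar s_r$, the threshold in (5.3) is at least $\sqrt{2b'}$. It is exceeded with conditional probability at most
$$e^{-b'}=h^{r+\eta}/q_z^{a,r}.$$
By (5.1), these probabilities sum to $\widetilde O(h^\eta)$.

(2) Call $z\in G$ *bad* if $f(z)\le v-\Delta$. By Lemma 3.2, a test of rank $r$ at a bad point has $Z_t(v)\ge\xi_t+\bar s_r$. In particular, it exceeds $\tau_r$ with probability at least $1/2$.

Suppose $A_x$ contains more than $\Lambda^2\ell^2$ bad points. We can greedily select at least $\Lambda\ell^2$ of them at mutual distances greater than $2h$. Each excludes $x$ from $S_a$ with probability at least $1/(4\Lambda)$, independently of the others. Hence $\mathbb P(x\in S_a)\le e^{-\ell^2/4}$.

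By a union bound, with probability $1-O(1/n)$ every $A_x$ with $x\in S_a$ contains at most $\Lambda^2\ell^2$ bad points. On this $\mathcal F_a$-measurable event, either $S_a$ is empty and nothing is accepted, or the definition of the weights gives
$$\sum_{z\text{ bad}}q_z^{a,r}\le\Lambda^2\ell^2+1=\widetilde O(1)\quad\text{for every }r.$$
Given $\mathcal F_a$, a test of rank $r$ at a remote bad point $z$ satisfies (5.3) with probability at most $h^\eta q_z^{a,r}$. There are $\widetilde O(1)$ tests at each location. The probability that any such test satisfies (5.3) is therefore $\widetilde O(h^\eta)$. If none does, for any $a$, and (5.2) holds, then no accepted set $A_x$ contains a bad point. ∎

*Proof of Theorem 5.1.* Let $x^*$ maximise $f^\varepsilon$ on $G$, and put $v^*=f^\varepsilon(x^*)$. The events (3.3) and (5.2) hold together with probability $1-O(1/n)$. On their intersection, all noise terms and thresholds are $O(\sqrt\ell)$ in absolute value, while $s_t\ge\sqrt{8\eta\ell}$. Lemma 3.2 then gives a constant $C$ such that:

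- $x^*$ is accepted at every level $v\le v^*-C\Delta$;
- no $x$ is accepted at a level $v\ge F(x)+C\Delta$.

By (3.1), the regret on this event is $O(\Delta)$, and the selected level is within $(C+1)\Delta$ of $v^*$.

There are $O(\ell)$ levels in that range. Apply Lemma 5.3 to each of them, with $x=x^*$ in part (1). With probability $1-\widetilde O(h^\eta)-O(1/n)$, the selected level is at least $v^*-\Delta/\ell$ and
$$F(\hat x)>v^*-\Delta/\ell-\Delta.$$
Together with (3.1), this proves the high probability bound. The remaining outcomes contribute $o(\Delta)+O(1/n)=o(\Delta)$ to the expected regret. ∎

## 6. Minimax lower bounds

All distributions in this section have $\mathcal N(0,\sigma^2)$ noise.

**Theorem 6.1.** *Let $d\ge2$. Suppose either that $\varepsilon\in(0,1/2]$ and $\gamma<1$, or that $\varepsilon=0$ and $\gamma<1/2$. Then*
$$\inf_{\hat x}\sup_{P\in\mathcal P}\mathbb P\big(R_f^\varepsilon(\hat x)\ge\Delta\big)\longrightarrow1.$$

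We begin with the array problem from the introduction.

**Lemma 6.1.** *Choose $i^*,j_1,\dots,j_M$ independently and uniformly from $[M]=\{1,\dots,M\}$. Given these, observe independent variables*
$$Z_{ij}\sim\mathcal N\big(s\mathbf 1\{i\ne i^*,\,j=j_i\},\,1\big),\qquad i,j\in[M].$$
*If $s=2c\sqrt{2\log M}$ for a fixed $c\in(0,1)$, then the largest achievable probability of identifying $i^*$ tends to zero as $M\to\infty$.*

*Proof.* Let $\mathbb Q$ be the law under which every row has one shifted entry, in a uniformly random position. The law of the array given $i^*=i$ has density $1/W_i$ with respect to $\mathbb Q$, where
$$W_i=\frac1M\sum_j\exp(sZ_{ij}-s^2/2).$$
Fix $c'\in(c,1)$. With probability $1-o(1)$, the maximum of row $i^*$ exceeds $c'\sqrt{2\log M}$. In that case $W_{i^*}\ge M^{\beta-1}$, where $\beta=4c(c'-c)>0$. Hence every estimator $\hat\imath$ satisfies
$$\mathbb P(\hat\imath=i^*)\le o(1)+\frac1M\sum_iM^{1-\beta}\,\mathbb Q(\hat\imath=i)=o(1)+M^{-\beta}.\qquad∎$$

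Next we place the array along an edge of the cube. Let $\varepsilon\in(0,1/2]$ and write points as $(u,y)\in[0,1]\times[0,1]^{d-1}$. Set
$$M=\lfloor h^{-1/2}/\ell\rfloor,\qquad D=1/M,\qquad w=2\varepsilon-\frac{D^2}{3\varepsilon}.$$
The $i$th *slab* is the set where $(i-1)D\le u\le iD$. Define a *wall*, *sites* and *centres* by
$$\mathcal W=\{(u,y)\in\mathcal X:\ Mu\in\mathbb Z,\ |y|\ge w\},$$
$$z_{ij}=\big((i-\tfrac12)D+2hj,\,0,\dots,0\big),\qquad x_i=\Big((i-\tfrac12)D,\ \varepsilon-\frac{D^2}{4\varepsilon},\,0,\dots,0\Big),$$
for $i,j\in[M]$. As $D^2\ge h\ell^2$, the first coordinate of $z_{ij}$ is within $D/4$ of $(i-\frac12)D$. The balls $B_h(z_{ij})$ are pairwise disjoint and lie at distance greater than $h$ from the wall.

**Lemma 6.2.** *The following hold for every $i\in[M]$.*

1. *The centre $x_i$ is at distance at least $\varepsilon+h$ from $\mathcal W$ and from every site $z_{i'j}$ with $i'\ne i$.*
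2. *If $x$ lies in slab $i$ and $\overline B_\varepsilon(x)$ misses $\mathcal W$, then $\overline B_\varepsilon(x)$ contains all the sites $z_{i1},\dots,z_{iM}$.*

*Proof.* For $x=(u,y)$, let $a\le D/2$ be the distance from $u$ to $D\mathbb Z$. Since $w<1$,
$$\rho(x,\mathcal W)^2=a^2+(w-|y|)_+^2.$$
Consequently, for $i'\neq i$,
$$\rho(x_i,\mathcal W)^2=\frac{D^2}4+\Big(\varepsilon-\frac{D^2}{12\varepsilon}\Big)^2\ge\varepsilon^2+\frac{D^2}{12},$$
$$|x_i-z_{i'j}|^2\ge\frac{9D^2}{16}+\Big(\varepsilon-\frac{D^2}{4\varepsilon}\Big)^2\ge\varepsilon^2+\frac{D^2}{16}.$$
Part (1) follows because $h=o(D^2)$.

In part (2) we have $|y|<w-\sqrt{\varepsilon^2-a^2}$, so
$$|y|^2\le\varepsilon^2-\tfrac23D^2+a^2+O(D^4).$$
The first coordinates of $x$ and $z_{ij}$ differ by at most $\frac34D-a$. Since $a^2+(\frac34D-a)^2\le\frac9{16}D^2$ and $\frac9{16}<\frac23$, we obtain $|x-z_{ij}|<\varepsilon$. ∎

*Proof of Theorem 6.1.* First let $\varepsilon>0$. Draw $i^*,j_1,\dots,j_M$ as in Lemma 6.1, and set
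$$\mathcal Z=\mathcal W\cup\{z_{ij_i}:i\ne i^*\},\qquad f(x)=\min\{\Delta,\ L\rho(x,\mathcal Z)^\alpha\}.$$
This function satisfies Assumption 2.2. By Lemma 6.2, $f^\varepsilon(x_{i^*})=\Delta$, while $f^\varepsilon$ vanishes on every slab other than slab $i^*$. A point with regret less than $\Delta$ therefore identifies $i^*$.

The function $f$ is known outside the balls $B_h(z_{ij})$. On such a ball it equals $\Delta-\Delta\phi((\cdot-z_{ij})/h)$ if $z_{ij}\in\mathcal Z$, and $\Delta$ otherwise. Let $Z_{ij}$ and $s_{ij}$ be the quantities $Z_t(\Delta)$ and $s_t$ formed with the weights $\phi((X_l-z_{ij})/h)$, $l\in[n]$. Given the design, the array $(Z_{ij})$ is sufficient. Its entries are independent normal variables with unit variance and means $s_{ij}\mathbf 1\{z_{ij}\in\mathcal Z\}$.

Each ball $B_h(z_{ij})$ consists of two orthants of a Euclidean ball. By (2.2) and the Chernoff bound, with probability $1-o(1)$ we have $s_{ij}^2=(4\gamma+o(1))\ell$ for all $i,j$. Since $2\log M\sim\ell$, it follows that
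$$s_{ij}\le s:=2c\sqrt{2\log M}$$
for any fixed $c\in(\sqrt\gamma,1)$. Our array can then be simulated from that of Lemma 6.1: multiply each entry by $s_{ij}/s$ and add independent normal noise of variance $1-s_{ij}^2/s^2$. So every method identifies $i^*$ with probability $o(1)$.

Now let $\varepsilon=0$. Take $K=\lfloor1/(2h)\rfloor$ sites $z_j=((2j-1)h,0,\dots,0)$, and let $f=\Delta\phi((\cdot-z_{j^*})/h)$ with $j^*$ uniform on $[K]$. Regret less than $\Delta$ identifies $j^*$. The same reduction leaves $K$ independent normal variables, one of which has mean $s=2\sqrt{\gamma'\ell}$, where $\gamma<\gamma'<1/2$. With probability $1-o(1)$, the likelihood ratio of the true hypothesis against pure noise is at most $\exp(s^2/2+s\ell^{1/4})$. Changing measure as in Lemma 6.1 bounds the success probability by
$$o(1)+K^{-1}e^{2\gamma'\ell+o(\ell)}=o(1).\qquad∎$$

Finally, we measure the gap between this limit and the rule of Reeve and Kabán. Let $\hat f_{n,k}$ be the $k$-nearest neighbour regression estimate. Their rule $x_k^\varepsilon(n)$ returns the sample point $X_i$ with the largest *score*
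$$\min\{\hat f_{n,k}(X_j):X_j\in\overline B_\varepsilon(X_i)\}.$$

**Theorem 6.2.** *Let $d\ge2$, $\varepsilon\in(0,1/5]$ and $\gamma<d$. Suppose that $k=\Theta\big(n^{2\alpha/(2\alpha+d)}(\log n)^{d/(2\alpha+d)}\big)$, as prescribed in [15, Theorem 5.1]. Then*
$$\sup_{P\in\mathcal P}\mathbb P\big(R_f^\varepsilon(x_k^\varepsilon(n))\ge\Delta\big)\longrightarrow1.$$

The proof is in Appendix B. It shows that the rule penalises a flat optimal region for its noise more heavily than it penalises a real dip at a corner.

## 7. Discussion

For Hölder functions on a cube of dimension at least two, with a uniform design, robustness to a fixed Euclidean radius at most $1/2$ asymptotically doubles the required sample size. This identifies exactly how far the guarantee of [15] can be improved on this class.

The results have three limitations. They are asymptotic for fixed $d$ and $\varepsilon$. The optimal method uses $\alpha$, $L$ and $\sigma$, and we make no claim that the fixed point in Lemma 5.2 can be computed efficiently. Finally, the least favourable functions exploit an edge of the cube, so the exact constant for other domains, or for other perturbation norms, remains open.

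## Appendix A. Proof of Lemma 3.1

The claims are immediate when $|x-z|\le\varepsilon-h$. Otherwise let $e=(x-z)/|x-z|$. Every $u\in\Omega$ has $\langle u,e\rangle\ge1/\ell$, so
$$|z+hu-x|^2\le|x-z|^2-2h|x-z|/\ell+h^2\le\varepsilon^2.$$
This proves the inclusion.

The window contains $\{u\in T_z:\langle u,e\rangle\ge3/\ell\}$. If $u\in T_z$ and coordinate $i$ is not free, then $u_ie_i\ge-2h/\varepsilon$, because $x\in\mathcal X$.

Suppose that $z$ is not a rim point. Then $|e_i|=O(1/\ell)$ for every free $i$, so $\langle u,e\rangle\ge-O(1/\ell)$ throughout $T_z$. Thus $T_z\setminus\Omega$ lies between two hyperplanes at distance $O(1/\ell)$, and $\int_\Omega\phi^2\ge2^{j(z)}\Phi-O(1/\ell)$.

If $z$ is a rim point, apply the same argument to
$$T'=\Big\{u\in T_z:\sum_{i\text{ free}}u_ie_i\ge0\Big\}.$$
Negating all the free coordinates preserves $T_z$ and $\phi$, so $\int_{T'}\phi^2\ge2^{j(z)-1}\Phi$. ∎

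## Appendix B. Proof of Theorem 6.2

We use a standard consequence of Dudley's entropy bound and the finite VC dimension of balls [16, Chapter 8]. For any $p$ points $y_i\in\mathbb R^d$ and independent standard normal variables $\zeta_i$,
$$\mathbb E\sup_B\Big|\sum_{i:\,y_i\in B}\zeta_i\Big|\le C_d\sqrt p,\tag{B.1}$$
where the supremum is over Euclidean balls.

Let $\mathbf 0$ and $\mathbf 1$ be opposite corners of the cube, and let
$$\mathcal Z=\{\mathbf 0\}\cup\{z\in\mathcal X:\min(|z|,|z-\mathbf 1|)\ge3\varepsilon/2\}.$$
Put $f=\min\{1,L\rho(\cdot,\mathcal Z)^\alpha\}$ on $B_{3\varepsilon/2}(\mathbf 0)$ and $f=\min\{\Delta,L\rho(\cdot,\mathcal Z)^\alpha\}$ elsewhere. Every segment joining these two regions meets $\mathcal Z$, so Assumption 2.2 holds. We have $f^\varepsilon(\mathbf 1)=\Delta$, and $f^\varepsilon(x)>0$ only if $|x-\mathbf 1|<\varepsilon/2$. It suffices to show that, with probability tending to one, no such point has the largest score.

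By hypothesis $k\asymp nh^d$, and so $\sigma\sqrt{\ell/k}\asymp\Delta$. Apply the Chernoff bound to a partition of $\mathcal X$ into small cubes. It gives a constant $C_1$ such that, with probability $1-o(1)$, every ball of radius $C_1h$ contains at least $k$ sample points.

On this event there are $\asymp h^{-d}$ sample points in $B_{\varepsilon/2}(\mathbf 1)$ at mutual distances greater than $2C_1h$. Given the design, their regression estimates are independent $\mathcal N(\Delta,\sigma^2/k)$ variables. All of these points belong to $\overline B_\varepsilon(x)$ whenever $|x-\mathbf 1|<\varepsilon/2$. Every such $x$ therefore has score at most
$$\Delta-\sigma\sqrt{2d\ell/k}+o_{\mathbb P}(\Delta).\tag{B.2}$$

Now consider the sample point nearest to $\mathbf 0$. Its $\varepsilon$-ball lies in $B_{5\varepsilon/4}(\mathbf 0)$. Let $X_j$ belong to that ball, and let $T$ be a large constant.

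If $|X_j|\ge Th$, then $f\ge(T-C_1)^\alpha\Delta$ at all $k$ neighbours of $X_j$. With probability $1-o(1)$, the noise in all $n$ estimates is at most $2\sigma\sqrt{(\log n)/k}=O(\Delta)$. Hence $\hat f_{n,k}(X_j)\ge\Delta$ if $T$ is large enough.

If $|X_j|<Th$, its neighbours are cut out by a ball from the $O_{\mathbb P}(k)$ sample points within $(T+C_1)h$ of $\mathbf 0$. By (B.1), the noise in all these estimates is $O_{\mathbb P}(k^{-1/2})=o_{\mathbb P}(\Delta)$. Each neighbour $X_i$ satisfies $f(X_i)\ge\Delta-\Delta\phi(X_i/h)$. The Cauchy–Schwarz inequality and (2.2) give, uniformly in $j$,
$$\hat f_{n,k}(X_j)\ge\Delta-\Delta\Big(\frac1k\sum_{i=1}^n\phi(X_i/h)^2\Big)^{1/2}-o_{\mathbb P}(\Delta)=\Delta-\sigma\sqrt{2\gamma\ell/k}-o_{\mathbb P}(\Delta).$$
Since $\gamma<d$, the score of the sample point nearest to $\mathbf 0$ exceeds (B.2) with probability tending to one. ∎
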